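# On the Stepsize Threshold for Point Convergence of Distributed Gradient Methods with Nonsymmetric Weights and Communication Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Doan, Beck and Srikant showed that the continuous-time distributed gradient method, with doubly stochastic weights $A$, a constant communication delay and stepsize $1/\sqrt t$, converges in objective value. We ask when this can be improved to convergence of the estimates to a single minimizer. The answer depends on the half-angle $\theta\in[0,\pi/2)$ of the smallest sector containing the numerical range of $I-A$. We consider irreducible weights, differentiable convex costs on a compact convex subset of $\mathbb R^d$, any positive gain, any constant delays, and stepsizes $t^{-1/2}(1+\ln t)^{-p}$ with $p\ge0$. If $p>\theta/\pi$, the estimates always converge. If $p<\theta/\pi$, we construct a problem, in a dimension depending on $A$ and $p$, on which the estimates and their weighted averages oscillate across the solution set forever. For $p=0$, convergence on all problems holds if and only if $A$ is symmetric, and four dimensions suffice for the counterexample. The boundary case $p=\theta/\pi>0$ is left open.

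## 1. Introduction

In many learning and estimation tasks, a network of processors minimizes a sum of local losses by exchanging estimates over links with delays. The minimizer is often not unique. A small objective error then does not imply that the network settles on a model, since the estimates may keep moving along the solution set.

In this paper, we study this issue for the algorithm of Doan, Beck and Srikant [1]. For the stepsize $\alpha(t)=1/\sqrt t$, they prove consensus and an $O(\ln t/\sqrt t)$ objective error at a weighted average of each node's estimates. Their introduction also speaks of the estimates converging to the solution, but their theorems do not assert that a limit exists. Three lines of work bear on this question.

1. *Square-summable stepsizes.* Nedić, Ozdaglar and Parrilo [2] prove convergence of the discrete-time estimates when $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$. With symmetric weights and no delay, the flow is a multiscale gradient system in the sense of Attouch and Czarnecki [3], whose integrability condition becomes $\int\alpha^2<\infty$. Both conditions exclude $1/\sqrt t$.

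2. *General vanishing stepsizes.* Wang, Lin, Ren and Song [4] establish asymptotic optimality in discrete time without square-summability. In our setting, too, the estimates approach the solution set (Lemma 1). This settles the question when the minimizer is unique.

3. *Point convergence of other methods.* Bolte and Pauwels [5] construct smooth convex problems on which several classical methods have nonconvergent iterates. Jang and Ryu [6] prove point convergence of Nesterov's method by subtracting the Lyapunov functions of two minimizers.

**Main Contributions.** We determine the critical exponent for the stepsizes $t^{-1/2}(1+\ln t)^{-p}$, $p\geq 0$, on every irreducible doubly stochastic network, when the finite dimension is unrestricted. Square-integrability requires $p>1/2$. We show that the true threshold is $\theta/\pi$, whatever the gain and the constant delays, by giving a counterexample below it and a convergence proof above it. In particular, any asymmetry in the weights prevents the result of [1] from being strengthened to point convergence. We are not aware of an earlier result relating point convergence of this method to $\theta$.

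Several ingredients come from elsewhere. We use the delay functional of [1] around a moving point. Comparison with averages of past iterates is familiar from last-iterate analysis [7], and our frequency-domain step is a multiplier argument in the style of Zames and Falb [8]. The curves behind the counterexamples are modeled on Kozhevnikov's rough vertical curves in the Heisenberg group [9]. They reuse coordinates across scales as in Assouad's embedding [10].

Sections 2 and 3 describe the problem and the algorithm. Section 4 states the results, and Section 5 evaluates the threshold on two families of networks. Section 6 contains the proofs, and Section 7 lists open questions. The four-dimensional example is in the Appendix.

**Notation.** Boldface denotes a collection $\mathbf x=(x_1,\dots,x_n)$ of vectors, one per node, with $\langle\mathbf x,\mathbf y\rangle=\sum_i\langle x_i,y_i\rangle$. Matrices act on the node index. We write $|\cdot|$ for the Euclidean norm and $\mathrm i=\sqrt{-1}$. The constant $K$ may change from line to line.

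## 2. Problem Formulation

A network of $n\ge2$ nodes seeks to minimize $F(x)=\sum_{i=1}^nf_i(x)$ over $\mathcal X\subset\mathbb R^d$. We denote the optimal value by $f^*$ and the solution set by $\mathcal X^*$.

**Assumption 1.** The set $\mathcal X$ is nonempty, compact and convex. Each $f_i:\mathbb R^d\to\mathbb R$ is convex and differentiable.

**Assumption 2.** The matrix $A=(a_{ij})$ is doubly stochastic and irreducible.

Let $C$ bound every $|\nabla f_i|$ on $\mathcal X$, and put $L=I-A$. For $\varphi\in\mathbb C^n$,
$$\operatorname{Re}\varphi^*L\varphi=\tfrac12\sum_{i,j}a_{ij}|\varphi_i-\varphi_j|^2,$$
which is positive unless $\varphi$ is constant. The *sector angle* of the network is
$$\theta=\max\{|\arg\varphi^*L\varphi|:\ \varphi\in\mathbb C^n\text{ nonconstant}\}.$$
It suffices to consider unit vectors orthogonal to $\mathbf 1$, so the maximum is attained and $\theta<\pi/2$. Moreover, $\theta=0$ if and only if $A$ is symmetric.

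## 3. Distributed Gradient Methods under Communication Delays

Fix a gain $\beta>0$ and constant delays $\tau_{ij}\in[0,\tau]$. Starting from a continuous $\mathcal X$-valued history on $[-\tau,0]$, node $i$ runs
$$\dot x_i(t)=\mathcal P_{\mathcal T_{\mathcal X}(x_i(t))}\Big[-\beta x_i(t)+\beta\sum_ja_{ij}x_j(t-\tau_{ij})-\alpha(t)\nabla f_i(x_i(t))\Big],\tag{1}$$
where the projection is onto the tangent cone. Solutions are locally absolutely continuous and $\mathcal X$-valued, and differential relations hold almost everywhere. The algorithm of [1] is the case $\tau_{ij}=\tau$. Its output is
$$z_i(t)=\frac1{S(t)}\int_0^t\alpha x_i,\qquad S(t)=\int_0^t\alpha .$$

**Assumption 3.** The stepsize $\alpha:[0,\infty)\to(0,1]$ is continuous and nonincreasing, with $S(\infty)=\infty$. On $[1,\infty)$, $\sqrt t\,\alpha(t)$ is nonincreasing and $\alpha(t)/\alpha(2t)$ is bounded.

For every $p\ge0$, this assumption holds for
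$$\alpha_p(t)=1\quad(t\le1),\qquad\alpha_p(t)=t^{-1/2}(1+\ln t)^{-p}\quad(t\ge1).$$
The stepsize of [1] is $\alpha_0$.

The projection in (1) subtracts a vector $\zeta_i$ in the normal cone at $x_i$. Since the consensus term lies in the tangent cone, $|\zeta_i|\le C\alpha$. With $G_i=\nabla f_i(x_i)+\zeta_i/\alpha$, we obtain
$$\dot x_i=\beta\sum_ja_{ij}\big(x_j(t-\tau_{ij})-x_i\big)-\alpha G_i,\qquad|G_i|\le2C,\tag{2}$$
$$\langle G_i,x_i-y\rangle\ge f_i(x_i)-f_i(y)\qquad(y\in\mathcal X).\tag{3}$$

## 4. Convergence Results

We begin with an average that includes the values in transit:
$$w(t)=\frac1M\Big(\sum_ix_i(t)+\beta\sum_{i,j}a_{ij}\int_{t-\tau_{ij}}^tx_j\Big),\qquad M=n+\beta\sum_{i,j}a_{ij}\tau_{ij}.$$
It lies in $\mathcal X$. By (2) and double stochasticity,
$$M\dot w=-\alpha\sum_iG_i.\tag{4}$$
The following estimates are of a standard kind.

**Lemma 1.** *Suppose Assumptions 1–3 hold. For $t\ge1$ and $t'\in[t-\tau,t]$,*
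$$|x_i(t')-w(t)|\le K\alpha(t),\qquad\frac M2\frac d{dt}\operatorname{dist}(w,\mathcal X^*)^2\le-\alpha\big(F(w)-f^*-K\alpha\big).$$
*The constant $K$ is independent of the initial history and depends on the costs only through $C$. In particular, $\operatorname{dist}(x_i(t),\mathcal X^*)\to0$.*

Our main result is the following lower bound.

**Theorem 2.** *Suppose Assumption 2 holds, and let $\alpha=\alpha_p$ with $0\le p<\theta/\pi$. There is a dimension $d=d(A,p)$ with the following property. For every gain and all constant delays, there are continuously differentiable convex costs such that, with $\mathcal X=[-1,1]^d$:*

1. *the solution set is $\mathcal X^*=[-1,1]\times\{0\}^{d-1}$;*
2. *for every initial history and every node $i$, each point of $\mathcal X^*$ is a cluster point of both $x_i(t)$ and $z_i(t)$.*

*If $p=0$, one can take $d=4$.*

*Proof sketch.* The nodes disagree by an amount of order $\alpha(t)$, so they probe the costs near $\mathcal X^*$ at finer and finer scales. At each scale we place an affine piece that pushes the network along $\mathcal X^*$. Convexity restricts the strengths of these pushes. We meet the restrictions with a Weierstrass-type curve, which can be rougher when $\theta$ is larger. For $p<\theta/\pi$, the pushes have an infinite sum. See Sections 6.2 and 6.3 and the Appendix.

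The next theorem shows that the exponent $\theta/\pi$ is sharp.

**Theorem 3.** *Suppose Assumptions 1–3 hold, and either $\theta=0$ or*
$$\int_2^\infty\frac{\alpha(t)^2}{(\ln t)^{1-2\theta/\pi}}\,dt<\infty.\tag{5}$$
*Then, for every gain and all constant delays, all $x_i(t)$ and $z_i(t)$ converge to one point of $\mathcal X^*$.*

*Proof sketch.* We compare the trajectory with averages of its own past and mix the resulting inequalities. In logarithmic time, the mixture resembles a fractional derivative of order $1-2\theta/\pi$. Its phase is at most $\pi/2-\theta$, so the network term has a favorable sign. Condition (5) bounds the remaining error. See Section 6.4.

For $\alpha_p$, condition (5) says exactly that $p>\theta/\pi$. This gives the following.

**Corollary 4.** *Fix $A$ satisfying Assumption 2, a gain, constant delays and $p\ge0$. Consider the statement that, with stepsize $\alpha_p$, the estimates converge on every problem satisfying Assumption 1. It is true if $p>\theta/\pi$ and false if $p<\theta/\pi$. For $p=0$, it is true if and only if $A=A^T$.*

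**Remark.** Theorem 2 is consistent with the objective bound of [1]. Its costs meet the assumptions of that paper, which do not require Lipschitz gradients.

## 5. Examples

The lazy Metropolis weights used in the simulations of [1] are symmetric. With these weights, (1) converges to a point under the stepsize $1/\sqrt t$.

Now take an undirected ring with $n\ge3$ nodes and weights $a_{ii}=1/2$, $a_{i,i\pm1}=(1\pm\eta)/4$, where $0<\eta<1$. These weights also satisfy the assumptions of [1]. The matrix $L$ is normal, with eigenvalues
$$\tfrac12\big(1-\cos(2\pi k/n)-\mathrm i\eta\sin(2\pi k/n)\big).$$
The critical exponent is therefore
$$\frac\theta\pi=\frac1\pi\arctan\Big(\eta\cot\frac\pi n\Big).$$
For $\eta=0.1$ and $n=1000$, it is about $0.49$. For any fixed $\eta$, it tends to $1/2$ as $n\to\infty$. Thus the classical exponent $1/2$ can be improved on each network, but no smaller exponent works on all networks.

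## 6. Proofs of Main Results

Both theorems use the following identity.

**Lemma 5.** *Let $\mathbf q(t)$ be locally absolutely continuous. Put $\mathbf v=\mathbf x-\mathbf q$ and*
$$V=\frac12\sum_i|v_i|^2+\frac\beta2\sum_{i,j}a_{ij}\int_{t-\tau_{ij}}^t|v_j|^2.$$
*Then*
$$\dot V=-Q-\beta\langle\mathbf v,L\mathbf q\rangle-\alpha\langle\mathbf v,\mathbf G\rangle-\langle\mathbf v,\mathbf r\rangle,\tag{6}$$
*where*
$$Q=\frac\beta2\sum_{i,j}a_{ij}|v_i(t)-v_j(t-\tau_{ij})|^2,\qquad r_i=\dot q_i+\beta\sum_ja_{ij}\int_{t-\tau_{ij}}^t\dot q_j .$$

*Proof.* By (2),
$$\dot v_i=\beta\sum_ja_{ij}(v_j(t-\tau_{ij})-v_i)-\beta(L\mathbf q)_i-\alpha G_i-r_i.$$
Differentiate $V$, use $\sum_{i,j}a_{ij}|v_j|^2=\sum_{i,j}a_{ij}|v_i|^2$, and complete the squares. ∎

### 6.1 Proof of Lemma 1

Fix a coordinate. Let $\operatorname{osc}(t)$ be its oscillation over all nodes and all times in $[t-\tau,t]$.

First consider (2) without the forcing $\alpha G_i$, started at time $t_0$. Its values remain in the range of its history, which we normalize to $[0,1]$. After a reflection we may assume $x_1(t_0)\ge1/2$, so that $x_1(t)\ge e^{-\beta(t-t_0)}/2$.

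If $x_j(t)\ge ce^{-\beta(t-t_0)}$ for $t\ge t_1\ge t_0$, variation of constants gives $x_i(t)\ge\beta a_{ij}ce^{-\beta(t-t_0)}$ for $t\ge t_1+\tau+1$. By irreducibility, the oscillation contracts by a fixed factor $\gamma<1$ in time $T=n(\tau+1)$.

During this time the forcing changes each value by at most $2CT\alpha(t_0)$. Hence
$$\operatorname{osc}(t_0+T)\le\gamma\operatorname{osc}(t_0)+4CT\alpha(t_0).$$
Iterating from $t/2$ and using Assumption 3 gives $\operatorname{osc}(t)\le K\alpha(t)$. Since $w(t)$ is an average of values in the window, the first estimate follows.

Let $z$ be the projection of $w$ on $\mathcal X^*$. By (3), (4) and the first estimate,
$$M\langle\dot w,w-z\rangle\le-\alpha(F(w)-f^*-K\alpha),$$
which is the second estimate. Outside any neighborhood of $\mathcal X^*$, its right side is eventually at most $-c\alpha$ for some $c>0$. Since $S(\infty)=\infty$, the distance tends to zero. ∎

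### 6.2 From a Curve to a Nonconvergent Trajectory

Define the bilinear forms $B_i(\mathbf u,\mathbf u')=\langle u_i,(L\mathbf u')_i\rangle$. For a function of $\xi$, let $\Delta$ denote its increment from $\xi$ to $\xi+h$. Put $h_k=1/(k\ln^2k)$.

**Lemma 6.** *Let $\mathbf u:[0,1]\to(\mathbb R^m)^n$ be continuous. Let $\delta(h)$ be positive and nondecreasing for small $h>0$. Suppose that, for all small $h$ and all $\xi\in[0,1-h]$,*
$$B_i(\mathbf u(\xi),\Delta\mathbf u)\ge0\quad(i<n),\qquad B_n(\mathbf u(\xi),\Delta\mathbf u)\ge\delta(h).\tag{7}$$
*If $\sum_k\delta(h_k)(k\ln k)^{-2p}=\infty$, then conclusions 1 and 2 of Theorem 2 hold for $\alpha_p$ and suitable costs, with $d=m+1$.*

*Proof.* All indices $k$ below are large. Constants are independent of the initial history and of the blocks chosen in step (c).

**(a) The costs.** Set
$$\mathbf u^k=\mathbf u\Big(1-\sum_{l\ge k}h_l\Big),\qquad\mathbf g^k=-\beta L\mathbf u^k,\qquad\mathbf g^\infty=-\beta L\mathbf u(1).$$
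Let $\gamma_i^k=g_i^k-g_i^\infty$ and $\delta_k=\beta\delta(h_k)$. Both tend to zero. By (7),
$$\langle u_i^k,\gamma_i^k-\gamma_i^l\rangle\ge\delta_k1_{i=n}\qquad(l>k).\tag{8}$$
We use the scales
$$t_k=(k!)^{10},\qquad a_k=\alpha(t_k),\qquad\varepsilon_k=a_k/k^4,\qquad c_k=\delta_ka_k/4.$$
They satisfy $t_ka_k^2\le1$, $\varepsilon_{k-1}\ge ka_k$ and $c_k\le a_k$. On $J_k=[t_k,2t_k]$ we have $a_k/2\le\alpha\le a_k$. By hypothesis,
$$\sum_k\delta_kt_ka_k^2=\infty.\tag{9}$$

Let $\mathcal K$ be a union of successive disjoint integer blocks $[k_j,k_j']$, and put $\sigma_k=(-1)^j$ on block $j$. Write points as $(s,y)\in\mathbb R\times\mathbb R^m$ and define
$$\ell_{ik}(s,y)=\langle\gamma_i^k,y\rangle-\varepsilon_k-1_{i=n}c_k(1+\sigma_ks),$$
$$H_i(s,y)=\max_{\lambda\ge0,\ \sum\lambda_k\le1}\ \sum_{k\in\mathcal K}\big(\lambda_k\ell_{ik}(s,y)-\varepsilon_k\lambda_k^2\big),$$
$$f_i(s,y)=\langle g_i^\infty,y\rangle+\tfrac12|y|^2+H_i(s,y).$$

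The set of weights $\lambda$ is compact in the product topology. All coefficients tend to zero, so the maximand and its gradient in $(s,y)$ are jointly continuous. Strict concavity makes the maximizer unique. By Danskin's theorem, $H_i$ is convex and continuously differentiable, with
$$\nabla H_i=\sum_k\lambda_k\nabla\ell_{ik}$$
at the maximizing $\lambda$. In particular, $C$ is bounded independently of $\mathcal K$. Note that $\lambda_k=0$ wherever $\ell_{ik}<0$, and that for $k\in\mathcal K$,
$$\max(0,\ell_{ik}-\varepsilon_k)\le H_i\le\max\big(0,\sup_l\ell_{il}\big).\tag{10}$$

Since $\sum_ig_i^\infty=0$, we have $F\ge n|y|^2/2$, and $F(s,0)=0$ for $|s|\le1$. This proves conclusion 1.

Write $x_i=(s_i,y_i)$, and let $s(t)$ be the first coordinate of $w(t)$. Integrating the differential inequality of Lemma 1 over $[t/2,t]$ gives $\operatorname{dist}(w,\mathcal X^*)^2\le Kt^{-1/2}$. Therefore
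$$|x_i(t')-(s(t),0)|\le Kt^{-1/4}\qquad(t-\tau\le t'\le t).\tag{11}$$

**(b) One push.** Fix $k\in\mathcal K$ and $t\in J_k$. Take $q_i(t)=(\sigma_k,\alpha(t)u_i^k)$, which lies in $\mathcal X$. By (8) and $\alpha\delta_k\ge2c_k$, for every $l>k$,
$$\ell_{ik}(q_i)+\varepsilon_k=\alpha\langle\gamma_i^k,u_i^k\rangle-2c_k1_{i=n}\ge\alpha\langle\gamma_i^l,u_i^k\rangle.$$
Thus the left side is at least $\ell_{il}(q_i)$ for $l>k$. Letting $l\to\infty$ shows that it is also nonnegative. For $l<k$ we have $\ell_{il}(q_i)\le Ka_k-\varepsilon_{k-1}\le0$.

Hence (10) gives $H_i(q_i)\le\ell_{ik}(q_i)+\varepsilon_k$. Using the lower bound in (10) at $x_i$, and $a_k^2\le\varepsilon_k$, we get
$$f_i(x_i)-f_i(q_i)\ge\langle g_i^k,y_i-\alpha u_i^k\rangle+1_{i=n}c_k(1-\sigma_ks_n)-K\varepsilon_k.$$
Insert this and (3) into (6). The terms containing $g_i^k$ cancel, because $\beta(L\mathbf q)_i=(0,-\alpha g_i^k)$. Since $|\mathbf r|\le Ka_k/t_k$,
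$$\dot V\le-\alpha c_k(1-\sigma_ks_n)+Ka_k\varepsilon_k+Ka_k/t_k.$$
Put $e(t)=1-\sigma_ks(t)\in[0,2]$. By (11), $V=Me^2/2+O(t^{-1/4})$. Integration yields
$$e(2t_k)^2-e(t_k)^2\le-\frac{2c_k}M\int_{J_k}\alpha(1-\sigma_ks_n)+Kk^{-4}.\tag{12}$$

**(c) The blocks.** Choose $k_j$, $k_j'$ and a time $T_j$ recursively. First take $k_j$ so large that:

- for $t\ge t_{k_j}$, (11) forces $|s_i-s|\le1/(2j)$ for all $i$;
- for $t\ge t_{k_j}$, (11) forces $\ell_{nl}(x_n)<0$ for every $l$ in an earlier block;
- $a_{k_j}S(T_{j-1})\le1/j$, if $j>1$.

Next use (9) to choose $k_j'$ with $\sum_{k=k_j}^{k_j'}\delta_kt_ka_k^2\ge j^2$. Finally choose $T_j$ with $S(T_j)\ge jS(2t_{k_j'})$.

Fix a large $j$, and put $\sigma=(-1)^j$ and $e=1-\sigma s$. By (4),
$$M\dot e=-\alpha\sum_l\lambda_lc_l\sigma\sigma_l+\sum_i\sigma\zeta_i^{(1)},$$
where $\lambda$ is the maximizer at $x_n$ and $\zeta_i^{(1)}$ is the first coordinate of $\zeta_i$.

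Suppose $t\ge t_{k_j}$ and $e(t)\ge1/j$. Then no node lies on the face $s=\sigma$, so the last sum is nonpositive. Earlier blocks have zero weight, and block $j$ contributes nonpositively. Hence $M\dot e\le\alpha a_{k_{j+1}}$, and
$$\int_{[t_{k_j},T_j]\cap\{e\ge1/j\}}\max(\dot e,0)\le1/j.\tag{13}$$

Suppose that $e\ge1/j$ throughout $[t_{k_j},2t_{k_j'}]$. Then $1-\sigma s_n\ge1/(2j)$ there. By (12), the windows $J_k$ of the block decrease $e^2$ by at least $j/(8M)-K$ in total. By (13), the gaps between them increase $e^2$ by at most $4/j$. This is impossible for large $j$, since $0\le e^2\le4$.

So $e$ falls below $1/j$, and (13) gives $e\le2/j$ on $[2t_{k_j'},T_j]$. The first coordinates of $x_i(T_j)$ and $z_i(T_j)$ are therefore within $5/j$ of $(-1)^j$. Their other coordinates tend to zero by (11). Continuity in $t$ proves conclusion 2. ∎

### 6.3 Proof of Theorem 2

Choose $\nu$ with $1-2\theta/\pi<\nu<1-2p$. We construct a curve satisfying (7) with $\delta(h)=ch^\nu$. Since $\nu+2p<1$, Lemma 6 then applies.

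**(a) Giving every node the same angle.** Choose $\varphi\in\mathbb C^n$ with $\varphi^*L\varphi=ne^{\mathrm i\theta}$, conjugating if necessary. The range of $L$ consists of all vectors with zero sum. We can therefore solve
$$(L\psi)_i=e^{\mathrm i\theta}-\bar\varphi_i(L\varphi)_i.$$
For $\epsilon>0$, put $\Phi_i=(\varphi_i,\ \epsilon^{-1}+\epsilon\psi_i)\in\mathbb C^2$. Then
$$\omega_i:=\Phi_i^*(L\Phi)_i=e^{\mathrm i\theta}+O(\epsilon^2).$$

Recall that, for $0<\nu<1$,
$$I_\nu:=\int_0^\infty(e^{-\mathrm ix}-1)x^{-1-\nu}dx=\Gamma(-\nu)e^{\mathrm i\pi\nu/2},\qquad\Gamma(-\nu)<0.$$
Since $\pi/2<\theta+\pi\nu/2<\pi$, we can fix $\epsilon$ so that $\operatorname{Re}(\omega_iI_\nu)>0$ for every $i$.

**(b) Choosing the frequencies.** As $b\downarrow1$,
$$(\ln b)\sum_{j\in\mathbb Z}(b^jh)^{-\nu}(e^{-\mathrm ib^jh}-1)\to I_\nu\quad\text{uniformly in }h>0.$$
Indeed, these are Riemann sums of mesh $\ln b$ for a continuous function of $r=\ln x$ bounded by $\min(e^{(1-\nu)r},2e^{-\nu r})$.

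Fix $b$ close enough to $1$. The terms with $j<0$ satisfy $\sum_{j<0}b^{-j\nu}|e^{-\mathrm ib^jh}-1|=O(h)$. Hence there is $c>0$ such that, for all $i$ and all small $h$,
$$\sum_{j\ge0}b^{-j\nu}\operatorname{Re}\big[\omega_i(e^{-\mathrm ib^jh}-1)\big]\ge3ch^\nu.\tag{14}$$

**(c) Reusing coordinates.** Give each node $J$ orthogonal copies of $\mathbb C^2\cong\mathbb R^4$. Place
$$\mathbf e_j(\xi)=b^{-j\nu/2}e^{-\mathrm ib^j\xi}\,\Phi$$
in copy $j\bmod J$, and set
$$\mathbf U=\sum_{j\ge0}\mathbf e_j,\qquad E_i=\sum_{j<l}B_i(\mathbf e_j,\mathbf e_l).$$
Both series converge absolutely and uniformly. From $|\Delta\mathbf e_j|\le Kb^{-j\nu/2}\min(b^jh,2)$ we obtain, with $K$ independent of $J$,
$$\sum_j|\Delta\mathbf e_j|\le Kh^{\nu/2},\qquad|\Delta E_i|\le Kh^{\nu/2},\qquad\sum_jb^{-j\nu/2}|\Delta\mathbf e_j|\le Kh^\nu.\tag{15}$$

Expand $B_i(\mathbf U(\xi),\Delta\mathbf U)$. Its diagonal terms sum to the left side of (14). The two cross terms of a pair $j<l$ add up to
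$$\Delta\big[B_i(\mathbf e_j,\mathbf e_l)\big]-B_i(\Delta\mathbf e_j,\mathbf e_l(\xi+h))+B_i(\mathbf e_l(\xi),\Delta\mathbf e_j).$$
These terms vanish unless $J$ divides $l-j$. By (15), the last two terms contribute at most $Kh^\nu/(b^{J\nu/2}-1)$ in absolute value over all pairs. For $J$ large, therefore,
$$B_i(\mathbf U(\xi),\Delta\mathbf U)\ge\Delta E_i+2ch^\nu.\tag{16}$$

**(d) Cancelling $\Delta E_i$.** For each $i$, choose $i'\ne i$. Choose $\chi\in\mathbb R^n$ such that $L\chi$ is nonzero and supported on $\{i,i'\}$. By adding a constant and rescaling, arrange that $\chi_{i'}=0$ and $\chi^TL\chi=1$. Then $\chi_l(L\chi)_l=1_{l=i}$.

Append to $\mathbf U$ the coordinate $\rho_i(\xi)\chi$, where $\rho_i=\sqrt{R-2E_i}$ and $R$ is large. It contributes nothing to $B_l$ for $l\ne i$. Its contribution to $B_i$ is
$$\rho_i\Delta\rho_i=-\Delta E_i-\tfrac12(\Delta\rho_i)^2.$$
By (15), $(\Delta\rho_i)^2\le Kh^\nu/R$. With (16), the resulting curve $\mathbf u$ satisfies $B_i(\mathbf u(\xi),\Delta\mathbf u)\ge ch^\nu$ for every $i$.

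This proves the theorem with $d=4J+n+1$. The Appendix gives $d=4$ when $p=0$. ∎

### 6.4 Proof of Theorem 3

For $z\in\mathcal X^*$, define
$$\phi(t)=\sum_if_i(x_i(t))-f^*,\qquad D_z(t)=\sum_i\langle G_i,x_i-z\rangle-\phi(t).$$
Lemma 1 gives $\phi\ge-K\alpha$, and (3) gives $D_z\ge0$. We claim that
$$\int_1^\infty\alpha D_z<\infty\qquad\text{for every }z\in\mathcal X^*.\tag{17}$$

This claim implies the theorem. By (4), $\alpha(D_z-D_{z'})=M\langle\dot w,z-z'\rangle$. So $\langle w,z-z'\rangle$ converges for all $z,z'\in\mathcal X^*$. Any two cluster points $z,z'$ of $w$ lie in $\mathcal X^*$ and thus satisfy $\langle z,z-z'\rangle=\langle z',z-z'\rangle$. Hence they coincide. Convergence of $x_i$ follows from Lemma 1, and that of $z_i$ from $S(\infty)=\infty$.

To prove (17), translate so that $z=0$. For $0<\kappa\le1/2$, define
$$(\mathcal A_\kappa y)(t)=\kappa t^{-\kappa-1/2}\int_1^ts^{\kappa-1/2}y(s)\,ds\quad(t\ge1),$$
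and set it to zero for $t\le1$. This operator has nonnegative weights of total mass at most $1/2$. It preserves any bound $|y|\le Kt^{-1/2}$, and
$$t\,\tfrac d{dt}\mathcal A_\kappa y=\kappa y-(\kappa+\tfrac12)\mathcal A_\kappa y.\tag{18}$$

Apply Lemma 5 with $\mathbf q=\mathcal A_\kappa\mathbf x$. Since $V$ is bounded,
$$\int_1^T\langle\mathbf v,\mathbf r\rangle+\int_1^T\big(Q+\beta\langle\mathbf v,L\mathbf q\rangle\big)+\int_1^T\alpha\langle\mathbf v,\mathbf G\rangle\le K.\tag{19}$$
All constants in this proof are uniform in $T$ and $\kappa$.

We will average (19) over a probability measure $\mu(d\kappa)$. If $\theta>0$, put $\nu=1-2\theta/\pi$ and let $\mu$ have density proportional to $\kappa^{\nu-1}$ on $(0,1/2)$. If $\theta=0$, let $\mu$ be the point mass at $1/2$.

**(a) The first integral.** Let $P=\mathcal A_\kappa w$. Lemma 1 gives $q_j-P=O(t^{-1/2})$, and (18) gives $\dot{\mathbf q}=O(1/t)$. Applying (18) again,
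$$\dot q_j(t')=\dot P(t)+O(t^{-3/2})\qquad(1\le t-\tau\le t'\le t).$$
Thus $\langle\mathbf v,\mathbf r\rangle=M\langle w-P,\dot P\rangle+O(t^{-3/2})$. By (18), $\kappa(w-P)=t\dot P+P/2$, so
$$\langle w-P,\dot P\rangle\ge\frac1{4\kappa}\frac d{dt}|P|^2.$$
Since $P(1)=0$, the first integral in (19) is at least $-K$.

**(b) The second integral.** Write $\equiv$ for equality up to a collection whose $n$ entries coincide. Adding such a collection to either argument leaves $\langle\cdot,L\,\cdot\rangle$ unchanged.

For an array of vectors $E=(E_{ij})$, let $\mathcal RE$ be the unique $\mathbf y$ with $\sum_iy_i=0$ that minimizes $\sum_{i,j}a_{ij}|E_{ij}-y_i+y_j|^2$. The map $\mathcal R$ is linear, and Pythagoras' theorem gives
$$\tfrac12\sum_{i,j}a_{ij}|E_{ij}|^2\ge\langle\mathcal RE,L\mathcal RE\rangle.\tag{20}$$
Set
$$\mathbf y(t)=\mathcal R\big(x_i(t)-x_j(t-\tau_{ij})\big),\qquad\mathbf c(t)=\mathcal R\Big(\int_{t-\tau_{ij}}^tx_j\Big).$$
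Then $\mathbf y=O(t^{-1/2})$, $\mathbf c$ is bounded, and $\mathbf y\equiv\mathbf x+\dot{\mathbf c}$.

For the array $E$ appearing in $Q$, we have $\mathcal RE\equiv\mathbf y-\mathbf q+O(1/t)$. Also $\mathbf q\equiv O(t^{-1/2})$. So (20) gives $Q\ge\beta\langle\mathbf y-\mathbf q,L(\mathbf y-\mathbf q)\rangle-Kt^{-3/2}$, and hence
$$Q+\beta\langle\mathbf v,L\mathbf q\rangle\ge\beta\langle\mathbf y-\mathbf q,L\mathbf y\rangle-\beta\langle\dot{\mathbf c},L\mathbf q\rangle-Kt^{-3/2}.$$
Since $L\dot{\mathbf q}=O(t^{-3/2})$, integration by parts bounds the integral of the middle term. Another integration by parts gives
$$\mathcal A_\kappa\mathbf y-\mathbf q\equiv\mathcal A_\kappa\dot{\mathbf c}=O(\kappa t^{-\kappa-1/2}).$$
As $\int_1^\infty\kappa t^{-\kappa-1}dt=1$, the second integral in (19) is at least
$$\beta\int_1^T\langle\mathbf y-\mathcal A_\kappa\mathbf y,L\mathbf y\rangle\,dt-K.\tag{21}$$

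Put $\mathbf Y(\lambda)=e^{\lambda/2}\mathbf y(e^\lambda)$ on $[0,\ln T]$, and zero elsewhere. This substitution turns $\mathcal A_\kappa$ into convolution with $\kappa e^{-\kappa\lambda}1_{\lambda\ge0}$. By Plancherel's theorem, the $\mu$-average of the integral in (21) equals
$$\frac1{2\pi}\int_{\mathbb R}\operatorname{Re}\Big[\overline{\Xi(\omega)}\ \widehat{\mathbf Y}(\omega)^*L\widehat{\mathbf Y}(\omega)\Big]d\omega,\qquad\Xi(\omega)=\int\frac{\mathrm i\omega}{\mathrm i\omega+\kappa}\,\mu(d\kappa).\tag{22}$$
For $\omega\ne0$, $\operatorname{Re}\Xi>0$. If $\theta>0$, substituting $s=\kappa/|\omega|$ and $R=1/(2|\omega|)$ gives
$$\tan|\arg\Xi|=\frac{\int_0^Rs^\nu(1+s^2)^{-1}ds}{\int_0^Rs^{\nu-1}(1+s^2)^{-1}ds}\le\tan\frac{\pi\nu}2.$$
Indeed, the ratio is a weighted mean of $s$ over $(0,R)$, so it increases with $R$. Its limit follows from $\int_0^\infty s^{a-1}(1+s^2)^{-1}ds=\pi/(2\sin(\pi a/2))$, valid for $0<a<2$.

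In both cases $|\arg\Xi|\le\pi/2-\theta$, whereas $\widehat{\mathbf Y}^*L\widehat{\mathbf Y}$ lies in the sector of half-angle $\theta$. So (22) is nonnegative. The average of the second integral in (19) is therefore at least $-K$.

**(c) The third integral.** The point $\mathbf q(t)$ is a convex combination of past states and $z=0$, with weight at least $1/2$ on $z$. By (3),
$$\langle\mathbf v,\mathbf G\rangle\ge\phi-\mathcal A_\kappa\phi+\tfrac12D_z.\tag{23}$$
On $[0,\ln T)$, put $\tilde\alpha(\lambda)=e^{\lambda/2}\alpha(e^\lambda)$ and $\tilde\phi(\lambda)=e^{\lambda/2}\phi(e^\lambda)$. Extend both by zero for $\lambda\geq\ln T$. Then $\tilde\alpha$ is nonincreasing and $\tilde\phi\ge-K\tilde\alpha$.

The function $k(h)=\int\kappa e^{-\kappa h}\mu(d\kappa)$ is a probability density on $(0,\infty)$, with tail $\bar k(h)=\int e^{-\kappa h}\mu(d\kappa)$. By Fubini's theorem, the $\mu$-average of $\int_1^T\alpha(\phi-\mathcal A_\kappa\phi)$ is
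$$\int_0^\infty\tilde\phi(s)\int_0^\infty k(h)\big(\tilde\alpha(s)-\tilde\alpha(s+h)\big)\,dh\,ds.$$
The inner integral is nonnegative. Writing $\varrho$ for the positive measure $-d\tilde\alpha$, this expression is at least $-K$ times
$$\int\varrho(d\lambda)\int_0^\lambda\tilde\alpha(s)\bar k(\lambda-s)\,ds\le\int\varrho(d\lambda)\int_0^\lambda\tilde\alpha(s)\bar k(s)\,ds=\int_0^\infty\tilde\alpha^2\bar k.$$
Here we used the rearrangement inequality for two nonincreasing functions. The last integral equals $\int_1^T\alpha(t)^2\bar k(\ln t)\,dt$.

If $\theta>0$, then $\bar k(h)\le\min(1,Kh^{-\nu})$, so (5) bounds this integral. If $\theta=0$, then $\bar k(\ln t)=t^{-1/2}$ and $\alpha^2\le1/t$, so it is again bounded.

Combining (a)–(c) with the average of (19) gives $\int_1^T\alpha D_z\le K$. This proves (17). ∎

## 7. Concluding Remarks

For the continuous-time method with constant delays, we have shown that the sector angle of $I-A$ fixes the critical logarithmic exponent for point convergence. The gain and the delays do not affect it. With the stepsize of [1], convergence in value can be strengthened to convergence of the estimates on all problems exactly when the weights are symmetric.

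We have not decided the case $p=\theta/\pi>0$, or found the threshold in a prescribed dimension. Our proofs also do not cover time-varying delays or the discrete-time iteration.

## A. Appendix

### A.1 A Counterexample in $\mathbb R^4$

Let $A\ne A^T$. We construct a curve satisfying (7) with $m=3$ and $\delta(h)=ch\ln(1/h)$. Then $\delta(h_k)$ has order $1/(k\ln k)$, so Lemma 6 applies with $p=0$.

**(a) A planar curve.** For complex numbers, write $[Z,Z']=\operatorname{Im}(\bar ZZ')$. Define
$$Z_j(\xi)=5^{-j}e^{\mathrm i25^j\xi},\qquad Z=\sum_{j\ge0}Z_j=a+\mathrm ib,\qquad E=-\sum_{j<l}[Z_j,Z_l].$$
Since $|\Delta Z_j|\le\min(5^jh,2\cdot5^{-j})$, both $\Delta Z$ and $\Delta E$ are $O(\sqrt h)$. Expanding gives
$$\Delta E+[Z,\Delta Z]=\sum_j\Big(25^{-j}\sin(25^jh)-\sum_{l>j}\big[\Delta Z_j,\ Z_l(\xi)+Z_l(\xi+h)\big]\Big).$$
The inner sum has absolute value at most $\frac12\min(h,2\cdot25^{-j})$. Each $j$ with $25^jh\le1$ therefore contributes at least $5h/6-h/2=h/3$. The remaining indices together contribute at least $-3h$. Hence
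$$\Delta E+a\Delta b-b\Delta a\ge\tfrac h3\log_{25}(1/h)-3h.\tag{24}$$

**(b) Placing the curve on the network.** Delete row and column $n$ of $L$. The remaining matrix has positive definite symmetric part. It is not symmetric, since otherwise the zero row and column sums would make $L$ symmetric. Let $W$ be its inverse. Then $W_{11}>0$, and after relabeling we may assume $\kappa:=(W_{21}-W_{12})/4>0$.

Put $\hat e_1=(1,0,0)$, $\hat e_2=(1/2,\sqrt3/2,0)$ and $\hat e_3=(0,0,1)$. For a function $\rho(\xi)$ chosen below, set
$$u_i=u_n+W_{i1}(a\hat e_1+\rho\hat e_3)+W_{i2}\,b\hat e_2\qquad(i<n),$$
where $u_n\in\mathbb R^3$ is determined by
$$\langle u_1,\hat e_1\rangle=\langle u_1,\hat e_3\rangle=\langle u_2,\hat e_2\rangle=0.$$
Then $(L\mathbf u)_1=a\hat e_1+\rho\hat e_3$ and $(L\mathbf u)_2=b\hat e_2$. The entry $(L\mathbf u)_n$ is minus their sum, and all other entries vanish. Consequently $B_i(\mathbf u,\Delta\mathbf u)=0$ for $i<n$, and
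$$B_n(\mathbf u,\Delta\mathbf u)=(W_{11}a+\tfrac12W_{12}b)\Delta a+(\tfrac12W_{21}a+W_{22}b)\Delta b+W_{11}\rho\Delta\rho.$$

Introduce the quadratic form
$$N(a,b,\rho)=\tfrac12(W_{11}a^2+W_{22}b^2+W_{11}\rho^2)+\tfrac14(W_{12}+W_{21})ab.$$
The preceding identity becomes
$$B_n(\mathbf u,\Delta\mathbf u)=\Delta N-N(\Delta a,\Delta b,\Delta\rho)+\kappa(a\Delta b-b\Delta a).$$
Choose $\rho>0$ so that $N=R+\kappa E$, with $R$ large enough to keep $\rho$ bounded away from zero. Then $\Delta\rho=O(\sqrt h)$, so $N(\Delta a,\Delta b,\Delta\rho)=O(h)$. By (24), there is $c>0$ such that $B_n(\mathbf u,\Delta\mathbf u)\ge ch\ln(1/h)$ for all small $h$. ∎
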